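\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\ZZZ}{\mathbb{Z}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\PPP}{\mathbb{P}}
\newcommand{\QQQ}{\mathbb{Q}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\fn}{\hat f_n}
\newcommand{\fnj}{\hat f_{n,j}}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{On the positivity threshold of density estimators\\ by orthogonal projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the linear wavelet estimator of a density $f$ on $\RRR^d$, built from $n$ observations at level $j$, and put $D=2^{dj}$. We show that it becomes positive on a hypercube $H$ after $(1+o(1))D\log D/(\kappa\min_Hf)$ observations, almost surely. The constant $\kappa$ is explicit. It equals 1 for scaling functions of Haar type and is smaller than 1 for all others. We then replace wavelets by any space of dimension $D$ containing the constants, with data drawn from the reference measure, and assume only that sets of probability $O(1/n)$ carry a vanishing part of the dimension. If $n/(D\log D)\to c<\infty$, the minimum of the estimator is asymptotically at most that of the regular histogram with $D$ cells. For $c>1$, equality forces the space to be asymptotically a histogram space. In particular, no such estimator is uniformly consistent unless $n/(D\log D)\to\infty$.
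\end{abstract}

\section{Introduction and statement of the results}

A density estimator obtained by orthogonal projection can take negative values, even where the density is large. For wavelets, this defect has motivated other constructions (see, e.g., Penev and Dechevsky (1997) and Aya-Moreno \emph{et al.} (2018)). The simplest projection estimator is the histogram with $D$ equally likely cells. It becomes positive when its last empty cell is filled, which takes about $D\log D$ observations, as in the coupon collector problem. In this paper we ask how many observations a wavelet estimator needs to become positive, and whether some other choice of basis can do better than the histogram. Infima and suprema of estimators are always taken in the essential sense.

\subsection{The linear wavelet projection estimator}

Let $X_1,X_2,\ldots$ be independent, with density $f$ on $\RRR^d$, and let $H$ be a compact hypercube with nonempty interior. Given a real function $\phi$ on $\RRR^d$ and a level $j\geq1$, put $D:=2^{dj}$ and
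\begin{equation}
\fnj(x):=\frac Dn\sum_{i=1}^nK(2^jx,2^jX_i),\qquad K(x,y):=\sum_{k\in\ZZZ^d}\phi(x-k)\phi(y-k).
\end{equation}
We assume that
\begin{align}
&f\text{ is continuous and positive on a neighbourhood of }H,\label{regu}\\
&\phi\text{ is Borel, bounded and compactly supported},\label{phi1}\\
&\text{the }\phi(\cdot-k),\ k\in\ZZZ^d,\text{ are orthonormal and sum to 1 almost everywhere}.\label{phi2}
\end{align}
We say that $\phi$ is \emph{of Haar type} if it is almost everywhere equal to an indicator function, in which case $\fnj$ is a histogram. Write $f_*:=\min_Hf$ and $c_{n,j}:=n/(D\log D)$.

When $c_{n,j}\to\infty$, the uniform behaviour of $\fnj$ is well understood. Laws of the logarithm were obtained by Massiani (2003), Gin\'e and Nickl (2009) and Varron (2012a), and Gumbel limits by Gin\'e and Nickl (2010) and Bull (2013). Positivity is decided earlier, in the Erd\H{o}s--R\'enyi range where $c_{n,j}$ is of order one. For that range, Deheuvels and Mason (1992) proved a functional limit law for the empirical increments, and found the exact limits of convolution kernel estimators on the line. Varron (2012b) extended the functional law to $\RRR^d$, and Varron (2012a, Theorem 2) inferred that $\fnj$ is not uniformly consistent there. This last result is our starting point. It does not give the size of the error, nor its dependence on $\phi$.

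Set $v(x):=(\phi(x-k))_{k\in\ZZZ^d}$, and let $\VV$ be the support of the law of $v(\xi)$, for $\xi$ uniform on $[0,1)^d$. This is a compact subset of a finite dimensional space. For $v\in\VV$ put $K_v:=\sum_kv_k\phi(\cdot-k)$. For a bounded, compactly supported function $w$ and $c>0$, put
\begin{equation}\label{defl}
G_w(t):=\int_{\RRR^d}\big(1-e^{-tw(y)}\big)dy,\qquad \ell_w(c):=\sup_{t>0}\frac{G_w(t)-1/c}{t},
\end{equation}
and define
\[
L_\phi(c):=\inf_{v\in\VV}\ell_{K_v}(c),\qquad U_\phi(c):=-\inf_{v\in\VV}\ell_{-K_v}(c),\qquad
\kappa_\phi:=\inf_{v\in\VV}\sup_{t>0}G_{K_v}(t).
\]
Our first result is the wavelet counterpart of the limits of Deheuvels and Mason. Since levels are integers, no sequence $(c_{n,j_n})_{n\geq1}$ has a finite positive limit, so we state it uniformly in $n$.

\begin{theo}\label{T1}
Assume (\ref{regu})--(\ref{phi2}) and let $0<c_1<c_2<\infty$. Almost surely, as $j\to\infty$ and uniformly over all $n$ such that $c_1\le c_{n,j}\le c_2$,
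\[
\inf_H\frac{\fnj}{f}-L_\phi(c_{n,j}f_*)\to0,\qquad \sup_H\frac{\fnj}{f}-U_\phi(c_{n,j}f_*)\to0 .
\]
\end{theo}

We can now compare wavelets. Let $h(a):=a\log a-a+1$, with $h(0)=1$, and
\begin{equation}
\ell(c):=\min\{a\in[0,1]:\ c\,h(a)\le1\},\qquad c\geq0 .
\end{equation}
This function vanishes on $[0,1]$, is strictly increasing on $[1,\infty)$ and stays below 1. Put $M_\phi:=\operatorname{ess\,sup}\sum_k\phi^2(\cdot-k)$, so that $M_\phi\geq\int\phi^2=1$. Let $N_j$ be the least $N$ such that $\inf_H\fnj>0$ for every $n\geq N$.

\begin{theo}\label{T2}
Assume (\ref{regu})--(\ref{phi2}).
\begin{itemize}
\item[(i)] If $\phi$ is of Haar type, then $\kappa_\phi=1$ and $L_\phi=\ell$. Otherwise
\[
0<\kappa_\phi<1/M_\phi\le1,\qquad L_\phi(c)<\ell(c/M_\phi)\le\ell(c)\quad\text{for every }c>0,
\]
and $L_\phi(c)<0$ for $c<1/\kappa_\phi$.
\item[(ii)] Almost surely, $N_j/(D\log D)\to1/(\kappa_\phi f_*)$ as $j\to\infty$.
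\end{itemize}
\end{theo}

For instance, the Daubechies scaling function of order two is continuous and takes the values $(1\pm\sqrt3)/2$ at the integers 1 and 2. Its $d$-fold tensor product thus has $M_\phi\geq2^d$. It needs asymptotically more than $2^d$ times as many observations as the histogram of the same level.

\subsection{Arbitrary projections}

Theorem \ref{T2} uses the compact support and the periodic structure of wavelets. Our main result shows that the advantage of the histogram depends on neither. For each $n$, let $(E,\mu)$ be a probability space, and let $e_1,\ldots,e_D$ be real orthonormal functions in $L^2(\mu)$ whose span contains the constants. All these objects, including $D$, may depend on $n$. Let $X_1,\ldots,X_n$ be independent with law $\mu$, and set
\begin{equation}
\fn(x):=\frac1n\sum_{i=1}^nK_n(x,X_i),\qquad K_n(x,y):=\sum_{l=1}^De_l(x)e_l(y).
\end{equation}
The density to be estimated is now $f\equiv1$, and there is no bias. Note that $\int K_n(x,x)d\mu(x)=D$. We only exclude that a positive fraction of this integral sits on a set which the sample may miss altogether:
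\begin{equation}\label{vis}
\int_{B_n}K_n(x,x)\,d\mu(x)=o(D)\quad\text{whenever }\mu(B_n)=O(1/n).
\end{equation}
This holds as soon as $\sup_xK_n(x,x)=o(nD)$.

\begin{theo}\label{T3}
Assume (\ref{vis}), and suppose that $n/(D\log D)\to c\in[0,\infty)$.
\begin{itemize}
\item[(i)] For every $\e>0$ we have $\PPP\big(\inf_E\fn\le\ell(c)+\e\big)\to1$.
\item[(ii)] If $c>1$ and $\inf_E\fn\to\ell(c)$ in probability, then there are disjoint sets $E_1,\ldots,E_N$, depending on $n$, such that $N/D\to1$, $\max_i|D\mu(E_i)-1|\to0$ and
\begin{equation}\label{HS}
\iint\Big(K_n(x,y)-\sum_{i=1}^N\frac{1_{E_i}(x)1_{E_i}(y)}{\mu(E_i)}\Big)^2d\mu(x)d\mu(y)=o(D).
\end{equation}
\end{itemize}
The same holds along subsequences of $n$.
\end{theo}

The histogram with $D$ cells of equal mass attains the bound in (i), by Chernoff's inequality and a union bound. Since $\iint K_n^2=D$, point (ii) says that for $c>1$ it is asymptotically the only extremal projection. By (i), no projection estimator satisfying (\ref{vis}) stays away from zero before the coupon collector time, and none is uniformly consistent unless $n/(D\log D)\to\infty$. The failure found by Varron (2012a) therefore cannot be repaired by a change of basis.

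The closest results known to us for general systems concern independent coefficients. Kashin and Tzafriri (1995) bounded the supremum of random polynomials from below, up to constant factors, under moment conditions on the system. In the Gaussian setting, the extremal role of the cube was established by Schechtman and Schmuckenschl\"ager (1995) through the Brascamp--Lieb inequality. Here the empirical coefficients are dependent, and the deviations are not Gaussian. We also refer to Maillard (2025) for sup-norm minimax lower bounds, up to constants, over a given histogram model.

\begin{rem}
Condition (\ref{vis}) cannot be replaced by $\sup_xK_n(x,x)=O(nD)$. Split a set $B$ of mass $b/n$ into $D$ cells of equal mass. Take the span of the constants and of the step functions on these cells that have mean zero and vanish off $B$. Its dimension is $D$, and $K_n(x,x)\le1+nD/b$. If $Y$ observations fall in $B$, then $\fn\geq1-Y/b$. For fixed $b$, we get $\fn\equiv1$ with probability at least $e^{-b}+o(1)$. If instead $b\to\infty$ and $b=o(n)$, then (\ref{vis}) holds and $\PPP(Y<b)\to1/2$. Hence $\e$ cannot be removed from (i) when $c\le1$.
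\end{rem}

\section{Proof of Theorem \ref{T1}}\label{S2}

The proof follows the classical pattern of Erd\H{o}s--R\'enyi laws, and uses two standard facts.

\begin{fact}[Ville's inequality]\label{F1}
A nonnegative supermartingale started at 1 ever reaches the level $a$ with probability at most $1/a$.
\end{fact}

\begin{fact}[Poissonization]\label{F2}
A Poisson process with intensity $nf$ has exactly $n$ points with probability at least $1/(e\sqrt n)$. Conditionally on this event, it is distributed as $\{X_1,\ldots,X_n\}$.
\end{fact}

Fix a sign $\pm$ and let $\WW:=\{\pm K_v:v\in\VV\}$. This set is compact for the supremum norm. Its elements vanish off a fixed cube $B\supset[0,1]^d$, and have integral $\pm1$ by (\ref{phi2}). With $\LL(c):=\inf_{w\in\WW}\ell_w(c)$, we must show that $\inf_H(\pm\fnj/f)-\LL(c_{n,j}f_*)\to0$. Set
\[
I_w(t):=\int h\big(e^{-tw(y)}\big)dy=G_w(t)-tG_w'(t).
\]

\begin{lem}\label{L21}
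Uniformly for $w\in\WW$ and $c$ in a compact subset of $(0,\infty)$, the supremum in (\ref{defl}) can be approximated to any accuracy by a maximum over a fixed finite set of values of $t$. In particular $\ell_w(c)$ is jointly continuous. Moreover,
\begin{equation}\label{dual}
\ell_w(c)=\inf\{G_w'(t):\ t>0,\ c\,I_w(t)<1\}.
\end{equation}
\end{lem}

\begin{proof}
Write $\varphi(t):=(G_w(t)-1/c)/t$. As $G_w$ is concave and vanishes at 0, $G_w(t)/t$ decreases from $\int w\le1$. Hence $\varphi(t)\le\varphi(T)+1/(cT)$ for $t\geq T$, and $\varphi(t)\le1-T/c$ for $t\le1/T$. For $t\in[1/T,T]$, $\varphi$ is uniformly continuous in $(w,c,t)$. The first claim follows by taking $T$ large. Next, $\varphi'(t)=(1/c-I_w(t))/t^2$, and $I_w$ increases strictly from 0. If $I_w(t_0)=1/c$ for some $t_0$, both sides of (\ref{dual}) equal $G_w'(t_0)$. Otherwise both equal $\lim_{t\to\infty}G_w'(t)$.
\end{proof}

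Put $\tau:=n/D=c_{n,j}\log D$ and $S_{n,k}(w):=\sum_{i=1}^nw(2^jX_i-k)$. On the cell $2^{-j}(k+[0,1)^d)$ we have $\pm\fnj(x)=\tau^{-1}S_{n,k}(\pm K_{v(2^jx-k)})$. By the definition of $\VV$, the infimum of $\pm\fnj$ on this cell is $\tau^{-1}\min_{w\in\WW}S_{n,k}(w)$.

\medskip\noindent\emph{Lower bound.} For each of the $O(D)$ cells meeting $H$, let $f_k\geq f_*$ be the value of $f$ at a point of $H$ in that cell. Fix $t,\eta>0$ and a bounded $w$ vanishing off $B$. By (\ref{regu}), for large $j$ and all these $k$,
\[
\EEE e^{-tw(2^jX_1-k)}=1-\frac1D\int\big(1-e^{-tw(y)}\big)f\big(2^{-j}(k+y)\big)dy\le\exp\Big(-\frac{f_k(G_w(t)-\eta)}D\Big).
\]
So $\exp(-tS_{n,k}(w)+nf_k(G_w(t)-\eta)/D)$ is a supermartingale in $n$. Apply Fact \ref{F1} at the level $D^{1+\eta}$, a union bound over $k$, and the Borel--Cantelli lemma. Almost surely, for large $j$, all these $k$ and all $n\geq1$,
\[
\frac{S_{n,k}(w)}{\tau f_k}\geq\frac1t\Big(G_w(t)-\eta-\frac{1+\eta}{c_{n,j}f_*}\Big).
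\]
Given $\e>0$, choose finitely many $t$ by Lemma \ref{L21}, and then $\eta$ small. Use the last bound for the functions $w'-\eta1_B$, where $w'$ runs through a finite $\eta$-net of $\WW$. Each element of $\WW$ dominates one of these functions and is within $2\eta$ of it. Also $f/f_k\to1$ uniformly on the cells. Hence, almost surely for large $j$,
\begin{equation}\label{low}
\inf_H(\pm\fnj/f)\geq\LL(cf_*)-\e\quad\text{for all }c\in[c_1,c_2]\text{ and all }n\geq cD\log D .
\end{equation}

\noindent\emph{Upper bound.} Fix $c,\e>0$. By (\ref{dual}) there are $w\in\WW$ and $t>0$ with $cf_*I_w(t)<1$ and $G_w'(t)<\LL(cf_*)+\e$. Choose $\beta,\eta>0$ and a compact neighbourhood $J\subset(0,\infty)$ of $c$, so small that
\[
(\max J)(1+\eta)f_*I_w(t)\le1-2\beta,\qquad \eta\int|w|e^{-tw}\le\e .
\]
Take a cube $H'\subset H$ on which $f\le(1+\eta)f_*$. For some $\delta>0$ and all large $j$, there are at least $\delta D$ indices $k$ for which the sets $2^{-j}(k+B)$ are disjoint and included in $H'$.

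Let $c_{n,j}\in J$, and replace the sample by a Poisson process with intensity $nf$. The sums $S_k$ which replace $S_{n,k}(w)$ are then independent. For a given $k$, let $\QQQ$ be the law of the process whose intensity is multiplied by $e^{-tw(2^j\cdot-k)}$. Then $\log(d\QQQ/d\PPP)$ equals $-tS_k$ plus a constant, and
\begin{align*}
\EEE_\QQQ S_k&=\tau\int w(y)e^{-tw(y)}f\big(2^{-j}(k+y)\big)dy\le\tau f_*(G_w'(t)+\e),\\
\EEE_\QQQ\log\frac{d\QQQ}{d\PPP}&=\tau\int h\big(e^{-tw(y)}\big)f\big(2^{-j}(k+y)\big)dy\le(1-2\beta)\log D .
\end{align*}
Both variances under $\QQQ$ are $O(\log D)$. By Chebyshev's inequality, for large $j$, the event on which $S_k\le\tau f_*(G_w'(t)+2\e)$ and $d\QQQ/d\PPP\le D^{1-\beta}$ has $\QQQ$-probability at least $1/2$. Its $\PPP$-probability is therefore at least $D^{\beta-1}/2$. By independence and Fact \ref{F2},
\begin{equation}\label{up}
\PPP\Big(\inf_{H'}(\pm\fnj)>f_*\big(\LL(cf_*)+3\e\big)\Big)\le e\sqrt n\,\exp(-\delta D^\beta/2).
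\end{equation}
This is summable over the pairs $(n,j)$ with $c_{n,j}\in J$. If $\eta$ is small enough, we get $\inf_H(\pm\fnj/f)\le\LL(cf_*)+4\e$ for all but finitely many of these pairs, almost surely. As $\LL$ is continuous, we conclude by covering $[c_1,c_2]$ with finitely many small sets $J$.\hfill$\Box$

\section{Proof of Theorem \ref{T2}}

If $\phi$ is of Haar type, each $K_v$ is almost everywhere the indicator of a set of measure 1. Then $G_{K_v}(t)=1-e^{-t}$, so $\kappa_\phi=1$, and $L_\phi=\ell$ by (\ref{dual}). We need the following converse.

\begin{lem}\label{L31}
If some $v\in\VV$ satisfies $K_v\geq0$ almost everywhere and $\sup_tG_{K_v}(t)\le1$, then $\phi$ is of Haar type.
\end{lem}

\begin{proof}
Letting $t\to\infty$ shows that $T:=\{K_v>0\}$ has measure at most 1. By (\ref{phi2}), $\sum_kv_k=1$ and $\sum_kK_v(\cdot-k)=1$ almost everywhere. So, up to null sets, the integer translates of $T$ cover $\RRR^d$, hence tile it, and $K_v=1_T$. The translates of $K_v$ are thus orthogonal, that is, $\sum_kv_kv_{k+l}=0$ for $l\neq0$. If $v$ had two nonzero coordinates, this would fail when $l$ is the difference between the last and the first point of its support in the lexicographic order. So $K_v$ is a translate of $\phi$.
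\end{proof}

Suppose that $\phi$ is not of Haar type. Write $M:=M_\phi$, pick $v\in\VV$ with $\sum_kv_k^2=M$, and set $w:=K_v$. Then $\int w=1$ and $\int w^2=M$, while $w\le M$ almost everywhere by the Cauchy--Schwarz inequality. We now use the comparison behind the inequality of Bennett (1962). With $\psi(y):=e^{-y}-1+y$, the ratio $\psi(y)/y^2=\int_0^1(1-s)e^{-sy}ds$ is strictly decreasing. Hence, for $t>0$,
\begin{equation}\label{ben}
G_w(t)=t-\int\psi(tw)\le t-\frac{\psi(tM)}{M^2}\int w^2=\frac{1-e^{-tM}}M .
\end{equation}
By Lemma \ref{L31}, $w$ is negative on a set of positive measure. So (\ref{ben}) is strict, and $G_w(t)/t\to-\infty$ as $t\to\infty$. Both $\sup_tG_w(t)$ and the supremum defining $\ell_w(c)$ are therefore attained at positive values of $t$. This gives $\kappa_\phi<1/M$ and $L_\phi(c)<\ell(c/M)$. We have $\kappa_\phi>0$ because $G_{K_v}(t)=t+O(t^2)$ as $t\to0$, uniformly on $\VV$.

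If $c<1/\kappa_\phi$, pick $v\in\VV$ with $\sup_tG_{K_v}(t)<\min(1,1/c)$. By Lemma \ref{L31} again, the supremum defining $\ell_{K_v}(c)$ is attained, so it is negative. This proves (i).

We turn to (ii). If $cf_*>1/\kappa_\phi$, then $\ell_{K_v}(cf_*)>0$ for every $v\in\VV$, and $L_\phi(cf_*)>0$ by compactness. By (\ref{low}), $N_j\le cD\log D+1$ for large $j$, almost surely.

Now let $cf_*<1/\kappa_\phi$ and $n:=\lfloor cD\log D\rfloor$. If $\phi$ is not of Haar type, Theorem \ref{T1} and (i) give $\inf_H\fnj<0$ for large $j$. If $\phi$ is of Haar type, repeat the proof of (\ref{up}) with $w=K_v$ and the events $\{S_k=0\}$. Their probability is at least $e^{-\tau(1+\eta)f_*}\geq D^{\beta-1}$ for small $\beta$ and $\eta$, so $\inf_H\fnj=0$ for large $j$. In both cases $N_j>n$ eventually, almost surely.\hfill$\Box$

\section{Proof of Theorem \ref{T3}}

There are no independent cells any more. Instead, we perturb the density by digging a hole at a random place, and show that the sample cannot tell the perturbed law from $\mu$. As the estimator reproduces the hole when there is one, it must also show a hole when there is none. Comparing a law with a mixture of perturbations through a possibly truncated second moment is a standard device in minimax testing (see Ingster and Suslina (2003)). The main task is to build suitable holes from an arbitrary kernel.

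We may pass to subsequences freely. Note that $D\to\infty$. Set
\[
\lambda:=D\mu,\qquad\tau:=n/D,\qquad p_x(y):=p(x,y):=K_n(x,y)/D,\qquad m(x):=p(x,x),
\]
so that $\fn(x)=\tau^{-1}\sum_ip_x(X_i)$. Norms and scalar products are those of $L^2(\lambda)$. The orthogonal projection $P$ onto the span of the $e_l$ has kernel $p$ with respect to $\lambda$. After discarding a null set,
\begin{equation}\label{ids}
\int p_x\,d\lambda=1,\qquad\ip{p_x}{p_y}=p(x,y),\qquad p(x,y)^2\le m(x)m(y),\qquad m\geq1/D .
\end{equation}
Put $u_x:=p_x/m(x)$, so that $\|u_x\|^2=1/m(x)$, and define probability measures by
\[
d\nu:=m\,d\mu,\qquad d\Pi_x:=m(x)u_x^2\,d\lambda,\qquad\Pi(dx,dy):=\nu(dx)\Pi_x(dy).
\]
The measure $\Pi$ has density $p^2/D$ with respect to $\lambda\otimes\lambda$. It is thus symmetric, and both its marginals are $\nu$. For each $\delta>0$ we have $\mu(m>\delta n)\le1/(\delta n)$, so $\nu(m>\delta n)\to0$ by (\ref{vis}). Hence there is a sequence
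\begin{equation}\label{Rn}
R_n=o(n)\quad\text{such that}\quad\nu(m>R_n)\to0 .
\end{equation}

\subsection{Perturbed laws}

Consider numbers $0<r\le R$ and a set $A\subset\{r\le m\le R\}$, depending on $n$, with $rD\to\infty$ and $\liminf\nu(A)>0$. Put
\[
F:=\{m\le R\},\qquad\pi:=\nu(\cdot\mid A),\qquad\gamma:=R/(rD).
\]
Below, $n$ is large, and $C$ denotes constants which depend neither on $n$ nor on points of $E$. Since $d\pi\le CD^{-1}m\,d\lambda$, we have for every $y$
\begin{equation}\label{col}
\int m(x)u_x(y)^2\,d\pi(x)\le\frac CD\int p(x,y)^2d\lambda(x)=\frac{Cm(y)}D .
\end{equation}
Call a jointly measurable family $(q_x)_{x\in A}$ \emph{admissible} if, for some fixed $s>0$ and some numbers $|\alpha_x|\le C$,
\[
-C\le q_x\le1,\qquad|q_x|\le C|u_x|1_F,\qquad q_x=\alpha_xu_x1_F\ \text{ on }\{|u_x|\le s\}.
\]
Then $\bar q_x:=\int q_xd\mu$ satisfies $|\bar q_x|\le C(rD)^{-1/2}\to0$. Set
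\[
\rho_x:=\frac{1-q_x}{1-\bar q_x},\qquad g_x:=\rho_x-1,\qquad\Lambda_x:=\prod_{i=1}^n\rho_x(X_i).
\]
Each $\rho_x$ is a probability density for $\mu$, and
\begin{equation}\label{lik}
\rho_x\le C,\qquad\|g_x\|^2\le4\|q_x\|^2\le\frac C{m(x)},\qquad\EEE\Lambda_x\Lambda_{x'}=\Big(1+\frac{\ip{g_x}{g_{x'}}}D\Big)^n .
\end{equation}

\begin{lem}\label{L41}
For an admissible family and every $\psi\in L^2(\lambda)$,
\begin{equation}\label{dec1}
\int m(x)\ip{g_x}\psi^2d\pi(x)\le C\gamma\|\psi\|^2 .
\end{equation}
Consequently,
\begin{equation}\label{dec2}
\iint m(x)m(x')\ip{g_x}{g_{x'}}^2d\pi(x)d\pi(x')\le C\gamma .
\end{equation}
\end{lem}

\begin{proof}
Since $\ip{g_x}\psi=-\ip{q_x}{\psi-\int\psi\,d\mu}/(1-\bar q_x)$, it suffices to prove (\ref{dec1}) for $q_x$. For the part $\alpha_xu_x1_F$ we have
\[
\int m(x)\ip{u_x1_F}\psi^2d\pi(x)\le CD^{-1}\|P(1_F\psi)\|^2\le C\gamma\|\psi\|^2 .
\]
The remainder is at most $Cu_x^21_F$ in absolute value. By the Cauchy--Schwarz inequality, $m(x)\ip{u_x^21_F}{|\psi|}^2\le\int_Fu_x^2\psi^2d\lambda$. By (\ref{col}), $\int u_x(y)^2d\pi(x)\le C\gamma$ for $y\in F$. This proves (\ref{dec1}), and (\ref{dec2}) follows with $\psi=\sqrt{m(x')}g_{x'}$.
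\end{proof}

\subsection{Kernels with a large diagonal}

\begin{lem}\label{L42}
Let $\e\in(0,1)$, $\sigma:=\e/1200$ and $M_0:=1/2+32c/\sigma^2$. If $\liminf\nu(m\geq M_0)>0$, then $\inf_E\fn\le2\e+o_\PPP(1)$.
\end{lem}

\begin{proof}
We may assume that one of the following holds.
\begin{itemize}
\item[(a)] $\liminf\nu(m\geq\tau)>0$. We then take $r:=\tau$ and $R:=\max(R_n,\tau)$, with $R_n$ as in (\ref{Rn}).
\item[(b)] $\nu(m\geq\tau)\to0$. We then take $r:=M_0$ and $R:=\tau$.
\end{itemize}
Put $B:=\{r\le m\le R\}$ and $\Gamma:=\exp(4\tau/(\sigma^2r))$. In case (a), $\Gamma$ is constant and $\gamma=R/n$. In case (b), $\Gamma\le D^{1/8+o(1)}$ and $\gamma\le D^{-1+o(1)}$. So, in both cases,
\begin{equation}\label{scal}
\liminf\nu(B)>0,\quad\nu(F^c)\to0,\quad rD\to\infty,\quad R=o(n),\quad\Gamma^2\sqrt\gamma\to0 .
\end{equation}

\noindent\emph{Step 1: construction of the holes.} We shall find $A\subset B$ with $\liminf\nu(A)>0$, an admissible family with $|q_x|\le|u_x|/\sigma$, and probability measures $\omega_x$ on $E$, such that $\zeta_x:=\int p_y\,d\omega_x(y)$ satisfies
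\begin{equation}\label{hole}
\ip{\zeta_x}{q_x}\geq1-\e,\qquad\|\zeta_x\|^2\le Cm(x),\qquad\int\omega_x\,d\pi(x)\le\frac CD\,m1_F\,\lambda .
\end{equation}
The last inequality is one between measures. The measure $\omega_x$ tells where the hole will be looked for.

For $0<s<1$ let $q_x^s:=\min(u_x/s,1)1_{F\cap\{u_x\geq-1\}}$, which is admissible. The product $p_xq_x^s$ is nonnegative and nonincreasing in $s$. It is at least $m(x)u_x^2/(2s)$ on $F\cap\{-1\le u_x\le2s\}$. Let
\[
A':=\{x\in B:\ \ip{p_x}{q_x^\sigma}\geq1\}.
\]
If $\liminf\nu(A')>0$, then (\ref{hole}) holds with $A:=A'$, $q_x:=q_x^\sigma$ and $\omega_x$ the Dirac mass at $x$. We may thus assume that $\nu(A')\to0$. For $x\in B\setminus A'$, the above properties of $p_xq_x^s$ give
\begin{equation}\label{small}
\Pi_x\big(F\cap\{-1\le u_x\le2s\}\big)\le2s,\qquad\sigma\le s<1 .
\end{equation}

We now use symmetry. Let $x\in B$ and $|u_x(y)|>1$. By (\ref{ids}) we have $m(y)>m(x)$, so $y\in B\cup F^c$. Moreover $|u_y(x)|<1$, and $u_y(x)$ has the sign of $u_x(y)$. In particular, the set $\{(x,y)\in B^2:u_x(y)>1\}$ is disjoint from its mirror image. Hence
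\begin{align*}
\Pi\big(x\in B,\ u_x(y)>1\big)&\le\nu(B)/2+o(1),\\
\Pi\big(x\in B,\ y\in F^c\cup\{u_x<-1\}\big)&\le\nu(F^c)+\Pi\big(y\in B,\ x\in F,\ -1\le u_y(x)\le0\big)\\
&\le2\sigma\nu(B)+o(1),
\end{align*}
the last bound coming from (\ref{small}) with $s=\sigma$. Let $A$ be the set of $x\in B\setminus A'$ such that
\[
\Pi_x(u_x>1)\le3/4\qquad\text{and}\qquad\Pi_x\big(F^c\cup\{u_x<-1\}\big)\le12\sigma .
\]
Markov's inequality gives $\nu(A)\geq(1-\frac23-\frac16)\nu(B)-o(1)$.

Fix $s:=1/20$. For $x\in A$ put $q_x:=q_x^s$ and write
\[
u_x=sq_x+v_x+z_x,\qquad v_x:=(u_x-s)_+1_F,\qquad z_x:=u_x1_{F^c\cup\{u_x<-1\}} .
\]
By (\ref{small}), the set $F\cap\{2s<u_x\le1\}$ has $\Pi_x$-measure at least $1-\frac34-12\sigma-\frac1{10}\geq\frac1{10}$. On this set $v_x\geq u_x^2/2$. Therefore
\[
\int v_xd\lambda\geq\frac1{20m(x)},\qquad\|z_x\|^2\le\frac{12\sigma}{m(x)} .
\]
Let $v_x^\perp:=v_x-Pv_x$. We have $Pu_x=u_x$, $\ip{v_x}{u_x}=\|v_x\|^2+s\int v_xd\lambda$ and $\ip{v_x}{z_x}=0$. It follows that
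\begin{align*}
s\ip{Pv_x}{q_x}&=\ip{v_x}{u_x}-\|Pv_x\|^2-\ip{Pv_x}{z_x}\\
&=s\int v_xd\lambda+\|v_x^\perp\|^2+\ip{v_x^\perp}{z_x}\ \geq\ s\int v_xd\lambda-\frac{\|z_x\|^2}4 .
\end{align*}
Let $\omega_x$ have $\lambda$-density $v_x/\int v_xd\lambda$, so that $\zeta_x=Pv_x/\int v_xd\lambda$. The last two displays give $\ip{\zeta_x}{q_x}\geq1-1200\sigma=1-\e$. Also $\|\zeta_x\|\le20m(x)\|u_x\|=20\sqrt{m(x)}$. Finally $v_x\le u_x^21_F/(4s)$, so the density of $\omega_x$ is at most $100m(x)u_x^21_F$, and (\ref{col}) yields the last part of (\ref{hole}).

\medskip\noindent\emph{Step 2: a weighted average of $\fn$.} Put
\[
T_x:=\int\fn\,d\omega_x=\frac1\tau\sum_{i=1}^n\zeta_x(X_i),\qquad a_x:=\ip{\zeta_x}{\rho_x}=\frac{1-\ip{\zeta_x}{q_x}}{1-\bar q_x}.
\]
By (\ref{hole}), we have $-C\le a_x\le2\e$, and $T_x\geq\inf_E\fn$ for $\pi$-almost every $x$. Thus
\[
Z:=\int\Lambda_xd\pi(x),\qquad W:=\int\Lambda_x(T_x-a_x)d\pi(x)
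\]
satisfy $\inf_E\fn\le2\e+W/Z$ when $Z>0$. It suffices to show that $Z\to1$ and $W\to0$ in $L^2$.

Write $g,g'$ for $g_x,g_{x'}$, and likewise for other functions. Double integrals are taken with respect to $\pi\otimes\pi$. Let $\chi:=1+\ip g{g'}/D\geq0$. As $\|g_x\|^2\le4/(\sigma^2r)$, we have
\[
\chi^l\le\Gamma,\qquad|\chi^l-1|\le\Gamma\tau|\ip g{g'}|,\qquad0\le l\le n .
\]
Now $\EEE Z=1$, and (\ref{lik}), (\ref{dec2}) and (\ref{scal}) give
\[
\operatorname{Var}Z\le C\Gamma(\tau/r)\sqrt\gamma\le C\Gamma^2\sqrt\gamma\to0.
\]

Next set $b_x:=(\zeta_x-a_x/D)\rho_x$. Then $\int b_xd\lambda=0$, $\|b_x\|^2\le Cm(x)$, and
\[
\Lambda_x(T_x-a_x)=\frac1\tau\sum_{i=1}^nb_x(X_i)\prod_{l\neq i}\rho_x(X_l).
\]
Multiplying two such sums and taking expectations, we obtain
\[
\EEE W^2=\iint\Big(\frac{\ip b{b'}}\tau\chi^{n-1}+\frac{n-1}n\ip b{g'}\ip{b'}g\chi^{n-2}\Big).
\]
By (\ref{dec2}), $\iint|\ip b{b'}\ip g{g'}|\le C\sqrt\gamma$. By the Cauchy--Schwarz inequality and (\ref{dec1}),
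\[
\iint|\ip b{g'}\ip{b'}g|\le\iint\frac{m(x')}{m(x)}\ip b{g'}^2\le C\gamma .
\]
Hence
\begin{equation}\label{EW}
\EEE W^2\le\frac1\tau\Big\|\int b_xd\pi(x)\Big\|^2+C\Gamma(\sqrt\gamma+\gamma).
\end{equation}
To bound the first term, we integrate separately the three parts of
\[
b_x=\frac{\zeta_x}{1-\bar q_x}-\frac{\zeta_xq_x}{1-\bar q_x}-\frac{a_x\rho_x}D .
\]
By (\ref{hole}), the first integral is $P\psi$ for some $0\le\psi\le Cm1_F/D$, so its squared norm is at most $CR/D$. By (\ref{col}), the square of the second one at a point $y$ is at most
\[
4\int\frac{\zeta_x(y)^2}{m(x)}d\pi(x)\int m(x)q_x(y)^2d\pi(x)\le\frac{CR}D\int\frac{\zeta_x(y)^2}{m(x)}d\pi(x),
\]
so its squared norm is also at most $CR/D$. The third one is bounded pointwise by $C/D$, and has squared norm at most $C/D$. The first term of (\ref{EW}) is thus at most $C(R+1)/n$, and $\EEE W^2\to0$ by (\ref{scal}).
\end{proof}

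\subsection{Kernels with a bounded diagonal}

\begin{lem}\label{L43}
Let $c>0$, and let $0<r\le R$ and $\theta\in(0,1)$ be fixed. Let $A\subset\{r\le m\le R\}$ satisfy $\liminf\nu(A)>0$, and put $q_x:=\theta p_x1_F/R$. Suppose that, for some constants $a$ and $I<1/c$ and all $x\in A$,
\[
\ip{p_x}{q_x}\geq a,\qquad\int h(1-q_x)d\lambda\le I .
\]
Then $\inf_E\fn\le1-a+o_\PPP(1)$.
\end{lem}

\begin{proof}
By (\ref{ids}) we have $|q_x|\le\theta$. The family is admissible, and $\gamma=O(1/D)$. Let $d\QQQ_x:=\Lambda_xd\PPP$. Under $\QQQ_x$, the variable $\fn(x)$ has mean $\ip{p_x}{\rho_x}\le1-a+o(1)$ and variance at most $C/\tau\to0$. From the identity
\[
\int h(1-q_x)d\mu=(1-\bar q_x)\int\rho_x\log\rho_x\,d\mu+h(1-\bar q_x),
\]
the mean of $\log\Lambda_x$ under $\QQQ_x$ is at most $\tau I/(1-\bar q_x)\le(1-2\beta)\log D$, for some fixed $\beta>0$. Its variance is at most $n\int\rho_x\log^2\rho_x\,d\mu\le C\tau\|g_x\|^2=O(\log D)$. So, for fixed $\e>0$, the events
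\[
\Omega_x:=\{\Lambda_x\le D^{1-\beta},\ \fn(x)\le1-a+\e\}
\]
satisfy $\QQQ_x(\Omega_x)\to1$ uniformly on $A$. Thus $Z:=\int\Lambda_x1_{\Omega_x}d\pi(x)$ has $\EEE Z\to1$. By (\ref{lik}),
\[
\EEE\big(\Lambda_x1_{\Omega_x}\Lambda_{x'}1_{\Omega_{x'}}\big)\le\min\big(D^{1-\beta},\ e^{\tau\ip{g_x}{g_{x'}}}\big).
\]
By (\ref{dec2}), the pairs with $\ip{g_x}{g_{x'}}>\tau^{-2}$ have $\pi\otimes\pi$-measure at most $C\tau^4/D$. Hence $\EEE Z^2\le e^{1/\tau}+C\tau^4D^{-\beta}\to1$, and $\PPP(Z>0)\geq(\EEE Z)^2/\EEE Z^2\to1$. When $Z>0$, we have $\fn\le1-a+\e$ on a set of positive $\mu$-measure.
\end{proof}

\subsection{Proof of point (i)}

Fix $\e\in(0,1)$, and note that $\nu(m\le t)\le t$ for all $t>0$. If $c=0$, then $M_0=1/2$ and Lemma \ref{L42} applies. Let $c>0$. By the same lemma, we may assume that $\nu(m\geq M_0)\to0$. We may also assume that the law of $m$ under $\nu$ converges weakly. Let $M$ be the largest point in the support of the limit. The bound $\nu(m\le t)\le t$ shows that $M\geq1$.

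For $\eta\in(0,1/2)$, take $r:=M-\eta$, $R:=M+\eta$ and
\begin{equation}\label{defA}
A:=\{x:\ r\le m(x)\le R,\ \Pi_x(F^c)\le\eta\}.
\end{equation}
We have $\liminf\nu(r\le m\le R)>0$ and $\int\Pi_x(F^c)d\nu(x)=\nu(F^c)\to0$, so that $\liminf\nu(A)>0$. The function
\[
\Phi(y):=\frac{h(1-y)}{y^2}=\int_0^1\frac{1-t}{1-ty}\,dt
\]
is positive, continuous and strictly increasing on $(-\infty,1)$. For $x\in A$ and $q_x$ as in Lemma \ref{L43},
\begin{align}
\ip{p_x}{q_x}&=\frac{\theta m(x)}R\,\Pi_x(F)\geq\theta\frac{(1-\eta)^2}{1+\eta}\geq\theta-3\eta,\label{gain}\\
\int h(1-q_x)d\lambda&=\frac{\theta^2m(x)}{R^2}\int_F\Phi(q_x)d\Pi_x\le\frac{\theta^2}M\int\Phi(q_x)d\Pi_x\le\frac{h(1-\theta)}M .\label{cost}
\end{align}
Lemma \ref{L43} therefore applies to every $\theta\in(0,1-\ell(c/M))$. As $\eta$ is arbitrary,
\begin{equation}\label{fin}
\inf_E\fn\le\ell(c/M)+o_\PPP(1),
\end{equation}
and (i) follows since $\ell(c/M)\le\ell(c)$.\hfill$\Box$

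\subsection{Proof of point (ii)}

Now $0<\ell(c)<1$. Lemma \ref{L42}, with $2\e<\ell(c)$, forces $\nu(m\geq M_0)\to0$. Then (\ref{fin}) forces $M=1$ for every subsequential limit, so $\nu(m>1+\eta)\to0$ for all $\eta>0$. Since $\int m\,d\mu=1$, we get $\int|m-1|d\mu=2\int(m-1)_+d\mu\to0$. Hence $m\to1$ in $\nu$-probability, and the set (\ref{defA}) with $M=1$ has $\nu(A)\to1$.

We claim that $\Pi(p\le1-\delta)\to0$ for every $\delta>0$. If not, then for some $\delta\in(0,1/2)$ and along a subsequence, $\Pi(p\le1-\delta)\geq2\delta$. The points $x$ with $\Pi_x(p_x\le1-\delta)\geq\delta$ then have $\nu$-measure at least $\delta$. Keep only these points in $A$. As $q_x\le(1-\delta)\theta$ on $\{p_x\le1-\delta\}$, the bound (\ref{cost}) improves to
\[
\int h(1-q_x)d\lambda\le\theta^2\big((1-\delta)\Phi(\theta)+\delta\,\Phi((1-\delta)\theta)\big).
\]
At $\theta=1-\ell(c)$, the right-hand side is strictly smaller than $h(\ell(c))=1/c$. It is thus smaller than $1/c$ for some $\theta\in(1-\ell(c),1)$ which does not depend on $\eta$. Lemma \ref{L43} and (\ref{gain}) give $\inf_E\fn\le1-\theta+3\eta+o_\PPP(1)$. For small $\eta$ this contradicts the assumption, and the claim is proved.

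We can therefore choose $\eta=\eta_n\to0$ so slowly that
\[
\Delta:=\{(x,y):\ |m(x)-1|\le\eta,\ |m(y)-1|\le\eta,\ p(x,y)\geq1-\eta\}
\]
satisfies $\Pi(\Delta)\geq1-\eta^2$. On $\Delta$, (\ref{ids}) gives $|p(x,y)-1|\le\eta$ and $\|p_x-p_y\|^2\le4\eta$. Let $\Delta_x$ be the section of $\Delta$ at $x$, and let $E':=\{x:\Pi_x(\Delta_x)\geq1-\eta\}$. Then $\nu(E')\geq1-\eta$ and $|m-1|\le\eta$ on $E'$, so $\lambda(E')\geq(1-O(\eta))D$. Uniformly in $x\in E'$,
\begin{equation}\label{cell}
\lambda(\Delta_x)=1+O(\eta),\qquad\|p_x-1_{\Delta_x}\|^2=O(\eta).
\end{equation}

Take a maximal family $x_1,\ldots,x_N$ in $E'$ for which the sets $E_i:=\Delta_{x_i}$ are disjoint. By (\ref{cell}), $D\mu(E_i)=1+O(\eta)$ and $N\le(1+O(\eta))D$. For each $x\in E'$, the set $\Delta_x$ meets some $E_i$. For this $i$ we have $\|p_x-p_{x_i}\|^2\le16\eta$, hence $p(x_i,x)\geq1-9\eta$. So $E'$ is covered by the $N$ sets $\{p_{x_i}\geq1-9\eta\}$, each of $\lambda$-measure at most $m(x_i)/(1-9\eta)^2=1+O(\eta)$. It follows that $N=(1+O(\eta))D$.

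Finally, the left-hand side of (\ref{HS}) is the squared Hilbert--Schmidt distance between two orthogonal projections, and equals
\[
D+N-2\sum_{i=1}^N\frac{\|P1_{E_i}\|^2}{\lambda(E_i)} .
\]
As $p_{x_i}$ lies in the range of $P$, (\ref{cell}) shows that each term of the sum is $1-O(\eta)$. The whole expression is $O(\eta D)=o(D)$.\hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aya-Moreno, C., Geenens, G. and Penev, S. (2018). Shape-preserving wavelet-based multivariate density estimation. \emph{J. Multivariate Anal.} 168. arXiv:1708.08321.
\item Bennett, G. (1962). Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.} 57, 33--45.
\item Bull, A. D. (2013). A Smirnov--Bickel--Rosenblatt theorem for compactly-supported wavelets. \emph{Constr. Approx.} 37. arXiv:1110.4961.
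\item Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. \emph{Ann. Probab.} 20, 1248--1287.
\item Gin\'e, E. and Nickl, R. (2009). Uniform limit theorems for wavelet density estimators. \emph{Ann. Probab.} 37, 1605--1646.
\item Gin\'e, E. and Nickl, R. (2010). Confidence bands in density estimation. \emph{Ann. Statist.} 38, 1122--1170.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.
\item Kashin, B. and Tzafriri, L. (1995). Lower estimates for the supremum of some random processes. \emph{East J. Approx.} 1, 125--139.
\item Maillard, G. (2025). A model-based approach to density estimation in sup-norm. arXiv:2506.20239.
\item Massiani, A. (2003). Vitesse de convergence uniforme presque s\^ure de l'estimateur lin\'eaire par m\'ethode d'ondelettes. \emph{C. R. Math. Acad. Sci. Paris} 337, 67--70.
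\item Penev, S. and Dechevsky, L. (1997). On non-negative wavelet-based density estimators. \emph{J. Nonparametr. Stat.} 7, 365--394.
\item Schechtman, G. and Schmuckenschl\"ager, M. (1995). A concentration inequality for harmonic measures on the sphere. In \emph{Geometric Aspects of Functional Analysis}, Oper. Theory Adv. Appl. 77. Birkh\"auser, Basel.
\item Varron, D. (2012a). Some asymptotic results on density estimators by wavelet projections. arXiv:1201.5520.
\item Varron, D. (2012b). A nonstandard uniform functional limit law for the increments of the multivariate empirical distribution function. arXiv:1201.5515.
\end{list}}

\end{document}
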